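\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\amax}{a_\mathrm{P}^{\max}}

\begin{document}
\title{A Short Proof of a Corrected Fixed-Time Guidance Theorem for Aerial Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits an aerial defense problem in which a defender must intercept a pursuer a prescribed time before the pursuer reaches an evader. The main theorem of Bajpai, Sinha, and Kumar (arXiv:2510.02087) asserts that a law built on true proportional navigation removes a time-to-go error in fixed time, whatever the initial configuration and the pursuer's strategy, and thereby achieves this margin. Two counterexamples show that the assertion is false as printed. We give a short, self-contained proof of a corrected version with the same law and the same settling time. Under a corrected gain condition, the error is zero from that time on, for as long as the closed-loop motion exists. Interception with the prescribed margin follows if the motion continues past that time to a first capture, with the defender's time-to-go nonnegative and both time-to-go denominators bounded away from zero. The proof rests on one change of variable, the product rule, and one integral.
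\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} aerial vehicle that cannot outrun a pursuer may still be protected by a defender that reaches the pursuer first. Safety then depends on two times-to-go, and guidance becomes the task of regulating their difference. The technical core of any guarantee of this kind is to find how that difference responds to the accelerations of the three agents.

The kinematics of such engagements were studied in \cite{boyell}. Later work used optimal control of linearized models \cite{shima} and differential games \cite{garcia}, while a nonlinear time-constrained formulation was given in \cite{skm}. The work in \cite{bsk} combined that formulation with true proportional navigation (TPN), which had been solved in closed form in \cite{guelman} and applied to impact-time control in \cite{km}. Its main result, \cite[Theorem~2]{bsk}, concerns the defender. The argument there differentiates the TPN time-to-go in heading-angle variables, estimates the resulting trigonometric expression term by term, and invokes a fixed-time Lyapunov lemma \cite{polyakov}. We know of no other proof. All references to \cite{bsk} are to the arXiv text of October 2025; we have not seen the journal version.

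In this paper, we replace that calculation by shifting the relative velocity along the line of sight (LOS). The time-to-go then satisfies a simple inner-product identity, and one differentiation gives the effect of all the accelerations on it. The settling time comes from a direct integration. No result of \cite{bsk} and no stability theorem is used.

We do not prove the theorem at its printed strength, because at that strength it is false. Its gain bound is too small (Proposition~\ref{prop:gain}), and from some initial configurations no defender input succeeds (Proposition~\ref{prop:far}). Our Theorem~\ref{thm:D} keeps the nonlinear model, the law, the settling time, and the arbitrary bounded pursuer maneuver. It corrects the gain condition and holds for as long as the closed-loop motion exists. Its interception clause assumes that the motion continues past the settling time to a first capture without the times-to-go degenerating. The same method gives the evader's theorem and the corollary of \cite{bsk}, with a sign restriction and a corrected gain, respectively.

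The ingredients have precedents. The first integral of TPN and its circle of capture belong to the classical theory \cite{guelman,shneydor}. Our shifted kinematics are those of Bouguer's pure pursuit problem, and the quantity we differentiate is the one used in the familiar elementary computation of its capture time (see \cite[Problem~1.13]{irodov} for that exercise). The settling bound is Polyakov's \cite{polyakov}, and the integral behind it is studied in \cite{aldana}. Our contribution is to apply the pursuit identity with all the inputs present, and to correct the statement.

\section{Problem Formulation}
A pursuer (P), an evader (E), and a defender (D) move in the plane, with positions $p_i$, speeds $v_i$, and headings $\gamma_i$. Let $(r,\lambda)$ be the polar coordinates of $R=p_\rP-p_\rD$, and let $(\rho,\lambda_\EP)$ be those of $p_\rP-p_\rE$. Thus $r,\lambda,\rho$ are the $r_\DP,\lambda_\DP,r_\EP$ of \cite{bsk}. Put
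\begin{gather*}
e=(\cos\lambda,\sin\lambda),\qquad n=(-\sin\lambda,\cos\lambda),\\
m_i=(-\sin\gamma_i,\cos\gamma_i),\qquad \delta_\DP=\gamma_\rD-\lambda,\\
\delta_\EP=\gamma_\rE-\lambda_\EP,\qquad \delta_\PE=\gamma_\rP-\lambda_\EP .
\end{gather*}
The speeds $v_\rP$ and $v_\rE$ are constant, whereas $\dot v_\rD=a_\rD\sin\delta_\DP$ and $v_\rD\dot\gamma_\rD=a_\rD\cos\delta_\DP$. In vector form, the model is
\begin{equation}\label{eq:model}
\ddot p_\rP=a_\rP m_\rP,\qquad \ddot p_\rE=a_\rE m_\rE,\qquad \ddot p_\rD=a_\rD n,
\end{equation}
where $a_\rP$ is any measurable input with $|a_\rP|\le\amax$. The polar components of $\ddot p_\rP-\ddot p_\rE$ are
\begin{align}
\ddot\rho-\rho\dot\lambda_\EP^2&=a_\rE\sin\delta_\EP-a_\rP\sin\delta_\PE,\label{eq:rad}\\
\rho\ddot\lambda_\EP+2\dot\rho\dot\lambda_\EP&=a_\rP\cos\delta_\PE-a_\rE\cos\delta_\EP.\label{eq:tan}
\end{align}

Fix a constant $c>0$ and a margin $\tau>0$, and let $\Delta=|\dot R|^2+2c\dot r$. The times-to-go $t_\mathrm{go}^\DP$ and $t_\mathrm{go}^\EP$ of \cite{bsk} are
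\begin{equation}\label{eq:tgo}
T_\rD=-\frac{r(\dot r+2c)}{\Delta},\qquad T_\rE=-\frac{\rho}{\dot\rho},
\end{equation}
and the errors are $s_1=\dot\lambda_\EP$ and $s_2=T_\rD-T_\rE+\tau$. For $j=1,2$, choose positive parameters with $\alpha_j\kappa_j<1<\beta_j\kappa_j$, and set
\begin{align*}
\varphi_j(y)&=(\zeta_jy^{\alpha_j}+\xi_jy^{\beta_j})^{\kappa_j},\\
t_j&=\frac{1}{\zeta_j^{\kappa_j}(1-\alpha_j\kappa_j)}+\frac{1}{\xi_j^{\kappa_j}(\beta_j\kappa_j-1)}.
\end{align*}
With the abbreviations
\[
b=\frac{2r^2\dot\lambda(\dot r+2c)}{\Delta^2},\qquad
f=\frac{\rho^2\dot\lambda_\EP^2+\rho a_\rE\sin\delta_\EP}{\dot\rho^2},
\]
the defender's law in \cite[Theorem~2]{bsk} reads
\begin{equation}\label{eq:aD}
a_\rD=c\dot\lambda+\frac{[\varphi_2(|s_2|)+\epsilon_2\sec\delta_\DP]\sign s_2-f}{b}.
\end{equation}

\begin{definition}
A \emph{closed-loop motion} on $[0,t_f)$, where $t_f\le\infty$, is a solution of \eqref{eq:model} with locally absolutely continuous velocities such that $s_2$ is defined at all times (that is, $r,\rho,\dot\rho,\Delta\ne0$), and \eqref{eq:aD} is defined and obeyed at almost all times. To allow sliding, $\sign 0$ may take any value in $[-1,1]$.
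\end{definition}
Relations involving accelerations or gains are understood almost everywhere.

\begin{problem*}
Find conditions under which a closed-loop motion has $s_2=0$ from time $t_2$ on and ends in interception with margin $\tau$, meaning that $r\to0$ and $T_\rE\to\tau$ while $\rho$ stays away from zero.
\end{problem*}

\begin{lemma}\label{lem:error}
Define
\[
Z=\dot R+ce,\quad g=-\frac{R+2T_\rD Z}{\Delta},\quad h=g\cdot m_\rP+\frac{\rho\sin\delta_\PE}{\dot\rho^2}.
\]
For arbitrary inputs, wherever $s_2$ is defined,
\begin{equation}\label{eq:error}
\dot s_2=-b(a_\rD-c\dot\lambda)-f+ha_\rP .
\end{equation}
\end{lemma}
\begin{proof}
In terms of $Z$, the definitions of $\Delta$ and $T_\rD$ become
\[
\Delta=|Z|^2-c^2,\qquad T_\rD\,\Delta=-(R\cdot Z+cr).
\]
Note that $\dot R\cdot Z+c\dot r=(Z-ce)\cdot(Z+ce)=\Delta$. The product rule therefore gives $\dot T_\rD\,\Delta+2T_\rD Z\cdot\dot Z=-\Delta-R\cdot\dot Z$, that is,
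\begin{equation}\label{eq:key}
\dot T_\rD=-1+g\cdot\dot Z .
\end{equation}
Here $\dot Z=a_\rP m_\rP-(a_\rD-c\dot\lambda)n$ because $\dot e=\dot\lambda n$, and $g\cdot n=-2T_\rD r\dot\lambda/\Delta=b$. Finally, \eqref{eq:rad} gives
\[
\dot T_\rE=-1+\frac{\rho\ddot\rho}{\dot\rho^2}=-1+f-\frac{\rho\sin\delta_\PE}{\dot\rho^2}a_\rP .
\]
Subtracting this from \eqref{eq:key} yields \eqref{eq:error}.
\end{proof}

\begin{lemma}\label{lem:reach}
Let $s$ be locally absolutely continuous on $[0,t_f)$, with $\dot s=-[\varphi_j(|s|)+k]\sign s+d$ and $k(t)\ge|d(t)|$. Then $s=0$ on $[t_j,t_f)$.
\end{lemma}
\begin{proof}
Let $F(x)=\int_0^x dy/\varphi_j(y)$. Keeping only the $\zeta_j$ term of $\varphi_j$ for $y\le1$, and only the $\xi_j$ term for $y\ge1$, shows that $F\le t_j$. Suppose $s(t)\neq0$. Let $t_0$ be the last zero of $s$ before $t$, or $0$ if there is none. On $(t_0,t]$, the derivative of $F(|s|)$ is at most $-1$, so
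\[
0<F(|s(t)|)\le F(|s(t_0)|)-(t-t_0).
\]
Hence $s(t_0)\ne0$, which forces $t_0=0$ and $t<t_j$.
\end{proof}

\section{Analysis of the Cooperative Guidance Law}
We begin with the evader, whose task is to stop the rotation of its LOS to the pursuer. Its law in \cite[Theorem~1]{bsk} is
\begin{equation}\label{eq:aE}
a_\rE=\frac{-2\dot\rho s_1+\rho[\varphi_1(|s_1|)+\epsilon_1\sec\delta_\EP]\sign s_1}{\cos\delta_\EP}.
\end{equation}

\begin{theorem}\label{thm:E}
Suppose that on $[0,t_f)$ the evader obeys \eqref{eq:aE}, with $\rho>0$, $\cos\delta_\EP>0$, and $\epsilon_1\ge\amax/\rho$. Then $s_1=0$ on $[t_1,t_f)$.
\end{theorem}
\begin{proof}
Substituting \eqref{eq:aE} in \eqref{eq:tan} gives the equation of Lemma~\ref{lem:reach} for $s_1$, with $k=\epsilon_1\sec\delta_\EP\ge\epsilon_1$ and $d=a_\rP\cos\delta_\PE/\rho$.
\end{proof}

\begin{remark}
The restriction $\cos\delta_\EP>0$ is not stated in \cite{bsk}, but the proof there uses it when $\sec\delta_\EP$ is replaced by $1$. If the cosine is negative, the $\epsilon_1$ term pushes $s_1$ away from zero.
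\end{remark}

We now turn to the main result. It allows any evader input, and in particular \eqref{eq:aE}.

\begin{theorem}\label{thm:D}
Consider a closed-loop motion on $[0,t_f)$, from any initial configuration and with any $|a_\rP|\le\amax$, along which
\begin{equation}\label{eq:gain}
\epsilon_2\sec\delta_\DP\ge|h|\,\amax .
\end{equation}
\begin{enumerate}
\item[(i)] Then $s_2=0$ on $[t_2,t_f)$.
\item[(ii)] Suppose also that $t_f>t_2$ and that only a capture ends the motion, so that either $t_f=\infty$ or $\min(r,\rho)\to0$ as $t\to t_f$. Suppose that, for some $\nu>0$,
\[
T_\rD\ge0,\quad|\dot\rho|\ge\nu,\quad|\Delta|\ge\nu^2\quad\text{on }[t_2,t_f).
\]
Then $t_f<\infty$, $\rho\ge\nu\tau$ on $[t_2,t_f)$, and the defender intercepts the pursuer at $t_f$ with margin $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Substituting \eqref{eq:aD} in \eqref{eq:error} gives
\begin{equation}\label{eq:closed}
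\dot s_2=-[\varphi_2(|s_2|)+\epsilon_2\sec\delta_\DP]\sign s_2+ha_\rP,
\end{equation}
so (i) follows from Lemma~\ref{lem:reach}.

For (ii), we now have $T_\rE=T_\rD+\tau\ge\tau$ on $[t_2,t_f)$. Hence $\dot\rho\le-\nu$ and $\rho=T_\rE|\dot\rho|\ge\nu\tau$ there. The first inequality makes $t_f$ finite, and the second shows that the range tending to zero is $r$. Since $|\dot r+2c|\le|Z|+c\le2c+|\Delta|^{1/2}$, we get $T_\rD\le r(2c+\nu)/\nu^2\to0$. Thus $T_\rE\to\tau$.
\end{proof}

\begin{remark}\label{rem:pursuit}
The equation $\dot R=Z-ce$ describes pure pursuit, at speed $c$, of a target with velocity $Z$. For constant $Z$ with $|Z|<c$, the capture time of that pursuit is $T_\rD$, which explains \eqref{eq:key}. In this region, $\Delta=\dot r(\dot r+2c)+r^2\dot\lambda^2$ is negative. Therefore $-2c<\dot r<0$, and $T_\rD>0$ holds automatically.
\end{remark}

\begin{remark}
Condition \eqref{eq:gain} can be compared directly with the printed one. From $Z=(\dot r+c)e+r\dot\lambda n$ we obtain
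\begin{equation}\label{eq:g}
g=\frac{r\,[(\dot r+2c)^2-r^2\dot\lambda^2]}{\Delta^2}\,e+b\,n,
\end{equation}
so $|g|=r|\dot R+2ce|^2/\Delta^2$. Write $S=v_\rP+v_\rD$. Then \eqref{eq:gain} holds whenever $\cos\delta_\DP>0$ and
\begin{equation}\label{eq:explicit}
\epsilon_2\ge\amax\,\sup_t\left(\frac{r(S+2c)^2}{\Delta^2}+\frac{\rho}{\dot\rho^2}\right).
\end{equation}
The condition in \cite{bsk} is $\epsilon_2>\amax\sup_tB$, where
\begin{equation}\label{eq:B}
B=\frac{S^2+4rc^2+rv_\rD(4c+S)}{(2S^2+2cS)^2}+\frac{\rho}{(v_\rP+v_\rE)^2}.
\end{equation}
It replaces the denominators $\Delta^2$ and $\dot\rho^2$ by upper bounds, although lower bounds are needed. By contrast, \eqref{eq:gain} is exactly what sliding requires when $\cos\delta_\DP>0$. Near a state where it fails, \eqref{eq:closed} has no solution with $s_2\equiv0$ against $a_\rP=\amax$.
\end{remark}

\begin{remark}
The assumptions in (ii) have informal counterparts in \cite{bsk}. Its Remark~4 asserts that the denominators do not vanish, and its Remark~5 limits $\tau$ so that there is time to settle. Proposition~\ref{prop:far} shows that continued existence of the motion is not automatic. We do not claim that every assumption in (ii) is necessary.
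\end{remark}

The case in which the defender cannot measure $a_\rE$ needs no new calculation.

\begin{corollary}
Let $|a_\rE|\le a_\rE^{\max}$. In \eqref{eq:aD}, delete the $a_\rE$ term of $f$ and replace $\epsilon_2$ by $\epsilon_3$, as in \cite[Corollary~1]{bsk}. Theorem~\ref{thm:D} holds for this law with \eqref{eq:gain} replaced by
\[
\epsilon_3\sec\delta_\DP\ge|h|\,\amax+\rho\,a_\rE^{\max}/\dot\rho^2 .
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:reach} with $d=ha_\rP-\rho a_\rE\sin\delta_\EP/\dot\rho^2$. The proof of (ii) is unchanged.
\end{proof}

\section{Worked Engagements}
One family of initial states shows both that the hypotheses of Theorem~\ref{thm:D} can be met and that the printed theorem fails. Take $v_\rP=1$, $v_\rE=1/2$, $c=2$, $L\ge1$, and at $t=0$ let
\begin{equation}\label{eq:init}
\begin{aligned}
p_\rD&=(0,0),&p_\rP&=(L,0),&p_\rE&=(L,\rho_0),\\
\dot p_\rD&=(1,0),&\dot p_\rP&=(0,1),&\dot p_\rE&=(0,-\tfrac12).
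\end{aligned}
\end{equation}
Initially $\dot r=-1$, $r\dot\lambda=1$, $\Delta=-2$, $\dot\rho=-3/2$, $\delta_\DP=\delta_\EP=0$, $\delta_\PE=\pi$, and $s_1=0$. By \eqref{eq:tgo} and \eqref{eq:g}, the other initial values are
\[
T_\rD=\tfrac32L,\quad T_\rE=\tfrac23\rho_0,\quad b=\tfrac32L,\quad h=-2L .
\]

On any closed-loop motion from \eqref{eq:init}, both $\Delta$ and $\dot\rho$ stay negative by continuity. Hence $\rho\le\rho_0$ and, by Remark~\ref{rem:pursuit}, $r\le L$. Since $v_\rD\le S$, the first term of \eqref{eq:B} is at most
\[
\frac{1}{4(S+2)^2}+r\left(\frac{S+4}{2S(S+2)}\right)^2 .
\]
This decreases in $S$, and $S\ge1$. Along the whole motion, therefore,
\begin{equation}\label{eq:Bbound}
B\le\tfrac1{36}+\tfrac{25}{36}L+\tfrac49\rho_0\le\tfrac{13}{18}L+\tfrac49\rho_0 .
\end{equation}

\subsection{Defender Achieves the Margin}
Let $\rho_0=9L/4+3\tau/2$, so that $s_2(0)=0$, and take $a_\rP=a_\rE=0$ and $a_\rD=c\dot\lambda$. Then $Z\equiv(1,1)$, $\Delta\equiv-2$, and $s_2\equiv0$. By \eqref{eq:key}, $r(Z\cdot e+2)/2=T_\rD=3L/2-t$, so $r$ first vanishes at $t_f=3L/2$.

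Before that time, $\lambda$ cannot reach an equilibrium of $r\dot\lambda=\sqrt2\sin(\pi/4-\lambda)$, so $b\neq0$. Also $\dot p_\rD=(-1,0)+2e$, so $\cos\delta_\DP>0$. This is therefore a closed-loop motion, with $\sign0=0$. It meets all the hypotheses of Theorem~\ref{thm:D} when $3L/2>t_2$ and $\epsilon_2$ satisfies \eqref{eq:explicit}, whose right side is finite.

\subsection{Defender Starts Too Far Away}
An acceleration normal to the LOS cannot raise the closing speed against a pursuer that flies straight.

\begin{proposition}\label{prop:far}
Let $\rho_0=L$ and $a_\rP=a_\rE=0$, which agrees with \eqref{eq:aE}. For every defender input, the pursuer reaches the evader at time $2L/3$ without being intercepted. Every closed-loop motion has $s_2\ge\tau+L/3$ throughout. If $L>18t_2$ and $\epsilon_2\ge0$, every closed-loop motion has $t_f\le t_2$.
\end{proposition}
\begin{proof}
The pursuer and the evader fly head-on, with $T_\rE=2L/3-t$. Since $\ddot R\cdot e=0$, we have $\ddot r=r\dot\lambda^2\ge0$. Thus $\dot r\ge-1$ and $r\ge L-t\ge L/3$ until the evader is captured. On a closed-loop motion, $0<-\Delta\le|\dot r|(\dot r+2c)$, so $T_\rD\ge r/|\dot r|\ge L-t$. This gives the bound on $s_2$.

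On such a motion we also have $|r\dot\lambda|\le|Z|<2$, so $|\dot\lambda|\le6/L$ and $\ddot r\le12/L$. Hence $v_\rD\cos\delta_\DP=\sin\lambda-\dot r\ge1-18t/L$. If both $L/18$ and $t_f$ exceeded $t_2$, Theorem~\ref{thm:D}(i), applied with $\amax=0$ up to the smaller of these times, would give $s_2(t_2)=0$. This is a contradiction.
\end{proof}

By \eqref{eq:Bbound}, the printed gain condition holds here for all large $\epsilon_2$, yet both conclusions of \cite[Theorem~2]{bsk} fail.

\subsection{Defender Uses the Printed Gain}
The problem statement in \cite{bsk} mentions an unspecified set of feasible initial states, from which one might exclude the last example. The next example starts within a distance $3\tau/2$ of the successful one, however large $L$ is, and involves no singularity.

\begin{proposition}\label{prop:gain}
Fix $\varphi_2$, $\tau$, and $\epsilon_2>9\varphi_2(\tau)$. There is an $\eta>0$ such that the following holds for every $L\ge1$, with $\rho_0=9L/4$ and $\amax=5\epsilon_2/(9L)$. Every closed-loop motion from \eqref{eq:init} satisfies the printed condition $\epsilon_2>\amax\sup_tB$. Nevertheless, one of them has $|a_\rP|\le\amax$, $\cos\delta_\DP>0$, $s_1=0$, and $s_2=\tau$ throughout $[0,L\eta]$.
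\end{proposition}
\begin{proof}
By \eqref{eq:Bbound}, $B\le31L/18$, so $\amax B\le\frac{155}{162}\epsilon_2$.

First let $L=1$. Put $K=\varphi_2(\tau)+\epsilon_2\sec\delta_\DP$, and use the feedback
\begin{equation}\label{eq:fb}
a_\rP=\frac Kh,\quad a_\rE=\frac{a_\rP\cos\delta_\PE}{\cos\delta_\EP},\quad a_\rD=c\dot\lambda+\frac{K-f}{b}.
\end{equation}
It is smooth near \eqref{eq:init}, where $|a_\rP|=(\varphi_2(\tau)+\epsilon_2)/2<5\epsilon_2/9$. Hence there is a solution on some interval $[0,\eta]$ on which this inequality persists, no denominator vanishes, and $\cos\delta_\DP$ and $\cos\delta_\EP$ stay positive.

By \eqref{eq:error}, $\dot s_2=-K+ha_\rP=0$. Thus $T_\rD\equiv T_\rE$ and $s_2\equiv\tau$, so $a_\rD$ coincides with \eqref{eq:aD}. By \eqref{eq:tan}, $\rho^2s_1$ is constant, so $s_1\equiv0$. The input $a_\rE$ is then the sliding value of \eqref{eq:aE} whenever $\epsilon_1\ge\amax/\rho$.

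For general $L$, take the paths $Lp_i(t/L)$. Velocities, angles, $\Delta$, $f$, and $K$ are unchanged. Ranges, times-to-go, $b$, and $h$ are multiplied by $L$, while accelerations and LOS rates are divided by $L$. Therefore \eqref{eq:fb}, the bound on $a_\rP$, and the identities $T_\rD=T_\rE$ and $s_1=0$ all hold on $[0,L\eta]$.
\end{proof}

The defender's design parameters do not depend on $L$. Under the printed gain condition, the settling time is therefore bounded neither by $t_2$ nor by any other function of those parameters.

\section{Conclusions}
Shifting the relative velocity to $Z=\dot R+ce$ reduced the dynamics of the TPN time-to-go to the identity $\dot T_\rD=-1+g\cdot\dot Z$. One integral then gave fixed-time convergence for the law of \cite{bsk} along closed-loop motions that satisfy \eqref{eq:gain}. Interception with the prescribed margin followed under the existence and nondegeneracy assumptions of Theorem~\ref{thm:D}(ii). Two counterexamples showed that the printed gain is insufficient and that no gain succeeds from every initial configuration. We have not determined the initial states from which the motion continues to interception against every admissible pursuer.

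\end{document}
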